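# EXACT CONDITIONS FOR THE CONSISTENCY OF JACKKNIFE VARIANCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The delete-$d$ jackknife variance estimator computed from $m$ random subsets of an i.i.d. sample of size $n$ is shown to be consistent for every functional that is Hadamard differentiable in the sup-norm at the population distribution, provided that $m\to\infty$, $\liminf d/n>0$ and $\log m=o(n-d)$. No moment condition is imposed on the point estimator. For any nondegenerate population on the line, each of the three conditions is necessary for consistency over this class, and even over the Fréchet differentiable functionals. For bounded influence functions and independently drawn subsets, we also find the exact conditions for almost sure consistency over the class. The results are applied to M-estimators with convex loss.

*Keywords:* Jackknife; Hadamard differentiability; Strong consistency; M-estimators.

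## 1. Introduction

The jackknife of Tukey (1958) assesses the variability of an estimator $\hat\theta=T(F_n)$ by recomputing it with one observation left out. It is consistent when the functional $T$ has a derivative that is suitably continuous near the population distribution $F$ (Parr, 1985; Shao, 1993). Shao and Wu (1989) showed that less smoothness is needed when $d$ observations are left out, but their conditions involve second moments of $\hat\theta$ or of its remainder. Shao (1988) removed these conditions for functionals that are Fréchet differentiable at $F$ in the sup-norm. He took $d$ to be a fixed fraction of $n$ and used $m\sim n^\delta$ random subsets. An account of this theory is given by Shao and Tu (1995).

Fréchet differentiability excludes even the median, and the usual condition for asymptotic normality is the weaker Hadamard differentiability. This suffices for the consistency of resampling *distributions* (Præstgaard and Wellner, 1993; Politis and Romano, 1994; van der Vaart and Wellner, 1996). A consistent distribution estimator need not have a consistent variance, however (Ghosh, Parr, Singh and Babu, 1984), and the general results on variances known to us assume more. Kato (2011) and Cheng (2015) treat M-estimators under global conditions on the criterion and moment bounds; Cheng's weights include the delete-$d$ jackknife. Li, Ertefaie and van der Laan (2026) treat the grouped jackknife under a stability assumption on the remainders in the groups.

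We show that Hadamard differentiability at the single point $F$ is enough for the estimator of Shao (1988), and we determine all the sequences $d$ and $m$ for which this is so (Section 2). For the sup-norm on the line and nondegenerate $F$, the results are as follows.

1. The estimator is consistent for all Hadamard differentiable functionals if and only if $m\to\infty$, $\liminf d/n>0$ and $\log m=o(n-d)$.
2. Under these conditions, if $d/n\to\lambda\in(0,1)$ and $T$ has a Hadamard directional derivative, the estimator is consistent if and only if the derivative is linear.
3. For bounded influence functions and independently drawn subsets, almost sure consistency over the class is equivalent to the convergence of three explicit series. For $m\sim n^\delta$ and regularly behaved $d$, this means that $(n-d)/\log n\to\infty$ and $n-d=O(n/\log\log n)$.

The sufficiency statements extend to norms generated by Donsker classes, under the restrictions given below. Necessity in 1 and 3 refers to the whole class; a particular functional may need less. Section 3 covers M-estimators with convex loss under the standard conditions for their asymptotic normality.

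## 2. The main results

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $F$ on a measurable space, and write $Gh=\int h\,dG$. Let $\theta=T(F)$, and let $\hat\theta=T(F_n)$ be measurable. Only the values of $T$ on the set $\mathbf F$ consisting of $F$ and all empirical distributions matter, so we take $\mathbf F$ as its domain. This can only weaken a differentiability assumption.

Let $1\le d=d_n<n$ and $r=r_n=n-d$. Let $\mathbf S_d$ be the collection of the $N=\binom nd$ subsets of $\{1,\ldots,n\}$ of size $r$. For $s\in\mathbf S_d$, let $F_{ns}$ be the empirical distribution of $X_i$, $i\in s$, and $\hat\theta_s=T(F_{ns})$. Independently of the data, draw a simple random sample $s_1,\ldots,s_m$ from $\mathbf S_d$, with or without replacement, where $m=m_n$. Shao's estimator is
$$s_d^2(m)=\frac r{dm}\sum_{v=1}^m\Big(\hat\theta_{s_v}-\frac1m\sum_{v'=1}^m\hat\theta_{s_{v'}}\Big)^2=\frac r{2dm^2}\sum_{v,v'}(\hat\theta_{s_v}-\hat\theta_{s_{v'}})^2 .$$
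Put $J_n(T)=ns_d^2(m)$. This is a nonnegative quadratic form in $T$. Probability and expectation given the data are denoted by $P_*$ and $E_*$.

Let $\mathcal H$ be a countable $F$-Donsker class with $\sup_{h\in\mathcal H}|h(x)-Fh|<\infty$ for every $x$, and let $\|\ \|$ be the norm of $\ell^\infty(\mathcal H)$. The indicators of half-lines with rational endpoints give the sup-norm. The process $n^{1/2}(F_n-F)$ converges weakly to a tight Gaussian process $B$, whose support $D$ is a closed separable subspace of $\ell^\infty(\mathcal H)$. By Lemma 2.3.9 of van der Vaart and Wellner (1996),
$$x^2\sup_nP(n^{1/2}\|F_n-F\|>x)\to0\quad\text{as }x\to\infty. \tag{2.1}$$

**Definition.** Call a sequence $G_j\in\mathbf F$, $t_j\to0+$ *tangent to* $u\in D$ if $(G_j-F)/t_j\to u$.

(i) $T$ is *Hadamard differentiable* at $F$ if there is a function $\phi$ with $F\phi=0$ and $\sigma^2=F\phi^2<\infty$ such that $R(G)=T(G)-\theta-G\phi$ satisfies
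$$R(G_j)/t_j\to0 \tag{2.2}$$
for every sequence tangent to an element of $D$.

(ii) $T$ is *weakly Hadamard differentiable* at $F$ if (2.2) holds for those tangent sequences that also satisfy $T(G_j)\to\theta$.

(iii) A continuous, positively homogeneous map $\dot T:D\to\mathbf R$ is a *directional derivative* of $T$ if $[T(G_j)-\theta]/t_j\to\dot T(u)$ for every sequence tangent to $u\in D$.

Shao (1988) requires $R(G)=o(\|G-F\|)$ in the sup-norm, either as $\|G-F\|\to0$ or as $\|G-F\|+|T(G)-\theta|\to0$. Since $\|G_j-F\|=O(t_j)$ for tangent sequences, his two conditions imply (i) and (ii), respectively. The customary form of tangential Hadamard differentiability is also covered.

**Proposition 1.** If $T$ has a linear directional derivative, then (i) holds with $\sigma^2=\operatorname{Var}\dot T(B)$ after $\phi$ is adjoined to $\mathcal H$. If $\mathcal H$ is uniformly bounded, $\phi$ can be taken bounded.

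**Proof.** The variable $\dot T(B)$ is a function of the $B(h)$, $h\in\mathcal H$, and is jointly Gaussian with them. It therefore lies in their closed linear span and equals $B(\phi)$ for some centered $\phi\in L^2(F)$. The class $\mathcal H\cup\{\phi\}$ is Donsker, and its limit process is supported by the graph of $\dot T$. This gives (2.2).

For $g\in L^2(F)$, the element $u_g=E[B(g)B]$ of $D$ satisfies $u_g(h)=F[(h-Fh)g]$ and $\dot T(u_g)=F(\phi g)$. If $\mathcal H$ is uniformly bounded, then $|F(\phi g)|\le cF|g|$ for all such $g$, so $\phi$ is essentially bounded. □

Our condition on $d$ and $m$ is
$$m\to\infty,\qquad\liminf d/n>0,\qquad(\log m)/r\to0. \tag{2.3}$$
It implies $r\to\infty$.

**Theorem 1.** Assume (2.3). Assume also that $\mathcal H$ is uniformly bounded or that $\limsup d/n<1$.

(i) If $T$ is Hadamard differentiable at $F$, then
$$ns_d^2(m)\to_p\sigma^2. \tag{2.4}$$

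(ii) If $T$ is weakly Hadamard differentiable at $F$ and $\max_{v\le m}|\hat\theta_{s_v}-\theta|\to_p0$, then (2.4) holds.

This contains both parts of Theorem 1 of Shao (1988). Nothing is assumed about $T$ outside an arbitrarily small neighborhood of $F$ in part (i), and $\hat\theta$ need not have any finite moment. The reason is that differentiability in the single direction $0$ bounds the remainder by a multiple of the norm. This pointwise Lipschitz property is familiar in nonlinear analysis (cf. Zajíček, 2015), and here it supplies the uniform integrability that is usually assumed. The device of keeping all sampled subsets near $F$ is taken from Shao (1988).

Three lemmas are needed.

**Lemma 1.** Let $T$ be Hadamard differentiable at $F$.

(i) There are $L,\tau>0$ such that $|R(G)|\le L\|G-F\|$ whenever $\|G-F\|\le\tau$.

(ii) Let $G_n$ be random elements of $\mathbf F$, $t_n\to0+$ and $x_n=(G_n-F)/t_n$. Suppose that $\limsup E\|x_n\|<\infty$, and that for each $\delta>0$ there is a finite-dimensional subspace $V\subset D$ with $\limsup E\operatorname{dist}(x_n,V)\le\delta$. Then $R(G_n)/t_n\to_p0$.

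Under weak Hadamard differentiability, (i) holds for those $G$ that also satisfy $|T(G)-\theta|\le\tau$, and (ii) holds if $T(G_n)\to_p\theta$.

**Proof.** The conditions in brackets apply to the weak case.

(i) If the assertion fails, there are $G_j$ with $\|G_j-F\|\le j^{-2}$ [and $|T(G_j)-\theta|\le j^{-2}$] such that $|R(G_j)|>j\|G_j-F\|$. Put $t_j=\min(|R(G_j)|,1/j)$. Then $\|G_j-F\|/t_j\le1/j$, so the sequence is tangent to $0$. But $|R(G_j)|/t_j\ge1$, contrary to (2.2).

(ii) Fix $\varepsilon,\eta>0$. Choose $A$ and finite-dimensional subspaces $V_i\subset D$ with
$$\limsup_nP(\|x_n\|>A)\le\eta,\qquad\limsup_nP(\operatorname{dist}(x_n,V_i)>1/i)\le\eta2^{-i}.$$
We claim that, for some $j$, $|R(G)|\le\varepsilon t$ whenever $t\le1/j$ [and $|T(G)-\theta|\le1/j$] and $x=(G-F)/t$ satisfies
$$\|x\|\le A,\qquad\operatorname{dist}(x,V_i)\le1/i\ \text{ for all }i\le j.$$
Otherwise choose a counterexample for each $j$. The corresponding points $x$ form a totally bounded sequence whose limit points lie in $D$, so a subsequence contradicts (2.2). The claim gives $\limsup P(|R(G_n)|>\varepsilon t_n)\le2\eta$. □

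By (2.1), $E\operatorname{dist}(n^{1/2}(F_n-F),V)\to E\operatorname{dist}(B,V)$. The limit can be made arbitrarily small because $D$ is separable. Thus Lemma 1(ii) applies to $G_n=F_n$ and $t_n=n^{-1/2}$. In particular, $\sigma^2$ is the variance of the normal limit of $n^{1/2}(\hat\theta-\theta)$.

We shall use the bounded differences inequality (McDiarmid, 1989). If a function $f$ of $r$ independent variables changes by at most $c$ when one of them is changed, then
$$P(f\ge Ef+x)\le\exp\{-2x^2/(rc^2)\}. \tag{2.5}$$
The same bound holds for a function of a uniformly distributed $r$-subset that changes by at most $c$ when one element is exchanged. To see this, expose the elements one at a time. A transposition matches the completions of any two choices of the next element, so the martingale increments have conditional range at most $c$.

Put $\xi_i=\delta_{X_i}-F$ and $W_v=r^{1/2}\|F_{ns_v}-F\|$.

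**Lemma 2.** Under the conditions of Theorem 1 on $d$, $m$ and $\mathcal H$:

(i) $\max_{v\le m}\|F_{ns_v}-F\|\to_p0$.

(ii) The events $\Omega_n=\{\max_{i\le n}\|\xi_i\|\le n^{1/2}\}$ satisfy $P(\Omega_n)\to1$ and $E(W_1^4I_{\Omega_n})=O(1)$.

**Proof.** Let $\xi_i^M=\xi_iI(\|\xi_i\|\le M)$ and $e(M)=E\|\xi_1\|I(\|\xi_1\|>M)$. By (2.1), $P(\Omega_n)\to1$, $Me(M)\to0$ as $M\to\infty$, and $E\|F_r-F\|=O(r^{-1/2})$.

(i) For fixed $s$, the variable $\|r^{-1}\sum_{i\in s}\xi_i^M\|$ has mean at most $E\|F_r-F\|+e(M)$. By (2.5), the probability that it exceeds its mean by $\varepsilon$ for some sampled subset is at most $m\exp\{-r\varepsilon^2/(2M^2)\}$, which tends to zero.

Truncation changes every $F_{ns}$ by at most $r^{-1}\sum_{i\le n}\|\xi_i-\xi_i^M\|$ in norm. This bound has mean $(n/r)e(M)$. It vanishes for large $M$ if $\mathcal H$ is uniformly bounded, and its mean is uniformly small for large $M$ if $n/r$ is bounded.

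(ii) On $\Omega_n$ we have $W_1=\|\sum_{i\in s_1}y_i\|$, where $y_i=r^{-1/2}\xi_i^M$ and $M=n^{1/2}$. In both cases the $\|y_i\|$ are bounded by a constant. Moreover,
$$\Big\|\sum_{i\le r}Ey_i\Big\|\le E\Big\|\sum_{i\le r}y_i\Big\|\le r^{1/2}E\|F_r-F\|+r^{1/2}e(n^{1/2})=O(1).$$
For independent centered processes $y_i'$, the Hoffmann-Jørgensen inequality states that
$$\Big(E\Big\|\sum y_i'\Big\|^4\Big)^{1/4}\le K\Big\{E\Big\|\sum y_i'\Big\|+\big(E\max\|y_i'\|^4\big)^{1/4}\Big\}$$
with a universal $K$ (van der Vaart and Wellner, 1996, Proposition A.1.6). Apply it to $y_i'=y_i-Ey_i$. □

Let $\mu(G)=G\phi$, $z_i=\phi(X_i)$, $\bar z=\mu(F_n)$ and $\bar z_s=\mu(F_{ns})$. Put
$$\omega_n=\{d/(nr)\}^{1/2},\qquad w_v=(\bar z_{s_v}-\bar z)/\omega_n .$$
Then $J_n(\mu)=m^{-1}\sum w_v^2-(m^{-1}\sum w_v)^2$. Also $E_*w_1=0$ and $E_*w_1^2=S_n^2$, where $S_n^2=(n-1)^{-1}\sum(z_i-\bar z)^2\to\sigma^2$ a.s.

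**Lemma 3.** For any sequence $d$, the variables $w_1^2$ are uniformly integrable over $n$. If $m\to\infty$, then $J_n(\mu)\to_p\sigma^2$.

**Proof.** Let $k=\min(r,d)$, and let $s'$ be $s_1$ or its complement, whichever has size $k$. Since $rd\ge kn/2$,
$$|w_1|=\Big(\frac n{rd}\Big)^{1/2}\Big|\sum_{i\in s'}(z_i-\bar z)\Big|\le2^{1/2}\Big(k^{-1/2}\Big|\sum_{i\in s'}z_i\Big|+n^{1/2}|\bar z|\Big).$$
Squares of normalized sums of centered, square integrable i.i.d. variables are uniformly integrable. This proves the first assertion.

Under either sampling scheme, $m^{-1}\sum f(s_v)$ has conditional mean $E_*f(s_1)$ and conditional variance at most $E_*f^2(s_1)/m$. Apply this to $w_v$ and to $\min(w_v^2,M)$, and then let $M\to\infty$ using uniform integrability. We obtain $m^{-1}\sum w_v\to_p0$ and $m^{-1}\sum w_v^2-S_n^2\to_p0$. □

**Proof of Theorem 1.** Since $J_n^{1/2}$ is a seminorm and $T=\theta+\mu+R$, Lemma 3 reduces the problem to showing that $J_n(R)\to_p0$. With $Z_v=r^{1/2}R(F_{ns_v})$,
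$$J_n(R)\le\frac nd\cdot\frac1m\sum_{v=1}^mZ_v^2. \tag{2.6}$$
The variable $Z_1$ is distributed as $r^{1/2}R(F_r)$, so $Z_1\to_p0$ by Lemma 1(ii).

By Lemmas 1(i) and 2, with probability tending to one, $\Omega_n$ occurs and $|Z_v|\le LW_v$ for all $v\le m$. The additional assumption in part (ii) is exactly what is needed for these two uses of Lemma 1 in the weak case. On this event,
$$\frac1m\sum_vZ_v^2=\frac1m\sum_v\min(Z_v^2,L^2W_v^2)I_{\Omega_n}.$$
The right side has expectation $E[\min(Z_1^2,L^2W_1^2)I_{\Omega_n}]$. The integrand tends to zero in probability and is bounded in $L^2$ by Lemma 2(ii). Hence the expectation tends to zero. As $n/d$ is bounded, the result follows from (2.6). □

No part of (2.3) can be relaxed, even under Shao's stronger smoothness condition.

**Theorem 2.** Let $F$ be any nondegenerate distribution on $\mathbf R$. If (2.3) fails, then (2.4) fails for some functional $T$, defined on all distributions, that is Fréchet differentiable at $F$ in the sup-norm and has a bounded influence function with $\sigma^2=1$.

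For the constructions, fix $x_0$ with $p=F(x_0)\in(0,1)$ and take
$$\phi(x)=\{I(x\le x_0)-p\}/\{p(1-p)\}^{1/2}.$$
Call a functional $R$ *negligible* if $R(F)=0$ and $R(G)=o(\|G-F\|)$. Then $\mu$ and $\mu\pm R/2$ are Fréchet differentiable with $\sigma^2=1$, and
$$J_n(\mu+R/2)+J_n(\mu-R/2)=2J_n(\mu)+J_n(R)/2. \tag{2.7}$$
It therefore suffices to show either that $J_n(\mu)$ does not tend to $1$, or that $J_n(R)$ does not tend to $0$ for some negligible $R$. This applies both to convergence in probability and to almost sure convergence.

**Lemma 4.** Given $b_n\to\infty$, there are positive constants $\kappa_n=o(b_n)$ and negligible functionals $R_1,R_2$, each a 1-Lipschitz function of $\mu$, with the following property. If $|\bar z|\ge2/n$ and $A_n=|\bar z|/(4\kappa_n\omega_n)$, then
$$J_n(R_1)+J_n(R_2)\ge\frac14J_n(\mu)-\frac1m\sum_vw_v^2I(|w_v|>A_n). \tag{2.8}$$

**Proof.** Choose a continuous nonincreasing $\kappa:(0,\infty)\to[1,\infty)$ with $\kappa(0+)=\infty$ and $\kappa_n=\kappa(1/n)=o(b_n)$. Consider the spiral
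$$\gamma(x)=\int_0^{|x|}e^{\mathrm i\vartheta(y)}dy,\qquad\vartheta(y)=\int_y^1\frac{\kappa(t)}t\,dt.$$
On $(0,|x|]$ the derivative $\vartheta'$ is monotone and $|\vartheta'|\ge\kappa(|x|)/|x|$. Integration by parts (van der Corput's lemma) gives $|\gamma(x)|\le c|x|/\kappa(|x|)=o(|x|)$. Thus $R_1=\operatorname{Re}\gamma(\mu)$ and $R_2=\operatorname{Im}\gamma(\mu)$ are negligible.

Let $y=|\bar z|/2$, so that $1\le\kappa(y)\le\kappa_n$. Suppose that $|w_v|,|w_{v'}|\le A_n$. Then $\bar z_{s_v}$ and $\bar z_{s_{v'}}$ have the same sign, have modulus at least $y$, and differ by at most $y/\kappa(y)$. The phase varies by at most $1$ between them. Since $\cos1>1/2$,
$$|\gamma(\bar z_{s_v})-\gamma(\bar z_{s_{v'}})|\ge\omega_n|w_v-w_{v'}|/2.$$
For every other pair,
$$(w_v-w_{v'})^2\le4w_v^2I(|w_v|>A_n)+4w_{v'}^2I(|w_{v'}|>A_n).$$
Summation over pairs gives (2.8). □

**Lemma 5.** Suppose that $r\to\infty$ and $\liminf d/n>0$ along a sequence of values of $n$. For each $\varepsilon\in(0,1)$ there is a negligible $R$ such that, almost surely along this sequence,
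$$P_*\{R(F_{ns_1})=0\}\to1,\qquad\pi_n=P_*\{R(F_{ns_1})\ge e^r\}\ge e^{-\varepsilon r}\ \text{ eventually}.$$

**Proof.** For $\tau>0$, let $R(G)=\exp(k^2)$ if $G(x_0)\ge p+\tau$ and $G(x_0)$ is rational with reduced denominator $k$. Let $R(G)=0$ otherwise. This functional vanishes near $F$, and Chebyshev's inequality gives the first assertion.

Let $K=nF_n(x_0)=n(p+o(1))$. The hypergeometric probabilities $f(j)=P_*\{rF_{ns_1}(x_0)=j\}$ satisfy
$$\frac{f(j+1)}{f(j)}=\frac{(K-j)(r-j)}{(j+1)\{d-(K-j)+1\}},\qquad\frac{K-j}d=p+\Big(p-\frac jr\Big)\frac rd+o(1).$$
As $r/d$ is bounded, we can choose $\tau\le\varepsilon/2$ so small that the ratio is at least $1/2$ for $|j/r-p|\le2\tau$ and large $n$.

The mode of $f$ is $(p+o(1))r$ and has mass at least $1/(r+1)$. Hence, for $j=\lceil(p+\tau)r\rceil$ and large $n$, both $f(j)$ and $f(j+1)$ are at least
$$2^{-2\tau r}/(r+1)\ge e^{-\varepsilon r}.$$
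Finally, $\gcd(j,r)$ and $\gcd(j+1,r)$ are coprime divisors of $r$. So one of $j/r$ and $(j+1)/r$ has reduced denominator at least $r^{1/2}$. □

**Proof of Theorem 2.** If (2.3) fails, one of the following four cases holds along a subsequence.

(a) *$m$ is constant.* Then $EJ_n(\mu)$ equals $(m-1)/m$, multiplied by $N/(N-1)$ if sampling is without replacement. Since $N\ge n$, the limit is less than $1$. Fatou's lemma excludes $J_n(\mu)\to_p1$.

(b) *$m\to\infty$ and $d/n\to0$.* Apply Lemma 4 with $b_n=(r/d)^{1/2}$ along the subsequence. By the central limit theorem, $P(|\bar z|\ge2/n)\to1$ and
$$A_n=n^{1/2}|\bar z|\,b_n/(4\kappa_n)\to_p\infty.$$
By Lemma 3, the right side of (2.8) tends to $1/4$ in probability. So $J_n(R_1)$ and $J_n(R_2)$ cannot both tend to zero.

(c) *$m\to\infty$ and $r$ is constant.* Take $R=\{\max(\mu,0)\}^2$. The fractions of sampled subsets with $F_{ns}(x_0)=1$ and with $F_{ns}(x_0)=0$ converge in probability to $p^r$ and $(1-p)^r$. On these subsets $R$ equals $(1-p)/p$ and $0$, respectively. Hence $J_n(R)$ stays away from zero.

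(d) *$r\to\infty$, $\liminf d/n>0$ and $\log m\ge2\varepsilon r$ for some $\varepsilon\in(0,1)$.* Take $R$ from Lemma 5. Then $m\pi_n\to\infty$. By Chebyshev's inequality, with probability tending to one, at least half of the sampled subsets have $R=0$ and a fraction at least $\pi_n/2$ have $R\ge e^r$. On this event $J_n(R)\ge\pi_ne^{2r}/4\to\infty$. □

The next result shows that the smoothness condition is also exact among functionals with a directional derivative. Dümbgen (1993) and Fang and Santos (2019) obtained related results for the bootstrap distribution.

**Theorem 3.** Suppose that $T$ has a directional derivative $\dot T$, and let $\sigma^2=\operatorname{Var}\dot T(B)$. Assume (2.3) and $d/n\to\lambda\in(0,1)$. Then (2.4) holds if and only if $\dot T$ is linear.

**Proof.** Continuity and homogeneity give $|\dot T(u)|\le c\|u\|$, so $\sigma^2<\infty$. Sufficiency follows from Proposition 1 and Theorem 1.

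Conversely, assume (2.4) and put $Y_v=r^{1/2}(\hat\theta_{s_v}-\theta)$. We have $|s_1\cap s_2|/r\to_p1-\lambda$. Splitting $s_1\cup s_2$ into three disjoint blocks and applying the delta method, we find that $(Y_1,Y_2)$ converges in distribution to $(\dot T(B_1),\dot T(B_2))$. Here
$$B_j=(1-\lambda)^{1/2}B_0'+\lambda^{1/2}B_j',$$
and $B_0',B_1',B_2'$ are independent copies of $B$.

Let $c_M$ be the projection of $\mathbf R$ onto $[-M,M]$. The empirical variance of the $c_M(Y_v)$ is at most $\min\{M^2,(d/n)J_n(T)\}$. Its expectation is $(m-1)E\{c_M(Y_1)-c_M(Y_2)\}^2/(2m)$. Letting first $n$ and then $M$ tend to infinity yields
$$\tfrac12E\{\dot T(B_1)-\dot T(B_2)\}^2\le\lambda\sigma^2.$$
Let $\sigma_k^2$ be the variance of the component of $\dot T(B)$ in the $k$th Wiener chaos. By Mehler's formula, the last inequality reads
$$\sum_{k\ge1}\{1-(1-\lambda)^k\}\sigma_k^2\le\lambda\sum_{k\ge1}\sigma_k^2.$$
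Hence $\sigma_k^2=0$ for $k\ge2$. With $a=E\dot T(B)$, it follows that
$$\dot T\{2^{-1/2}(u+u')\}-a=2^{-1/2}\{\dot T(u)+\dot T(u')-2a\}$$
for almost every value $(u,u')$ of $(B_1',B_2')$. By continuity, the identity holds on $D\times D$. Taking $u=u'=0$ gives $a=0$, and positive homogeneity then gives linearity. □

We turn to almost sure convergence. Let $\nu_k=\min\{n/r_n:2^k\le n<2^{k+1}\}$ for $k\ge1$, and consider the conditions
$$\sum_ne^{-\varepsilon m_n}<\infty\quad\text{and}\quad\sum_nm_ne^{-\varepsilon r_n}<\infty\quad\text{for all }\varepsilon>0, \tag{2.9}$$
$$\sum_ke^{-C\nu_k}<\infty\quad\text{for some }C>0. \tag{2.10}$$
Together they imply (2.3) and $r/n\to0$.

**Theorem 4.** Let the subsets be drawn with replacement, independently for different $n$.

(i) Suppose that $\mathcal H$ is uniformly bounded and that $T$ is Hadamard differentiable at $F$ with bounded $\phi$. Under (2.9) and (2.10), $ns_d^2(m)\to\sigma^2$ a.s.

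(ii) Let $F$ be any nondegenerate distribution on $\mathbf R$. If (2.9) or (2.10) fails, then almost sure convergence fails for some functional with the properties listed in Theorem 2.

If $m\sim n^\delta$ with $\delta>0$, then (2.9) is equivalent to $r/\log n\to\infty$. If $n/r_n$ is within constant factors of a nondecreasing sequence, then (2.10) is equivalent to $r=O(n/\log\log n)$, because the terms of a convergent series with nonincreasing terms are $o(1/k)$. In particular, Shao's choice $d=[\lambda n]$ does not give strong consistency over his class of functionals. The order $n/\log\log n$ also occurs in the almost sure bootstrap of the mean (Arcones and Giné, 1989).

**Proof.** (i) Rescale $\mathcal H$ so that $\|\xi_i\|\le1$. We first verify the hypotheses of Lemma 1(ii) conditionally on the data.

Let $V$ be a finite-dimensional subspace of $D$, and let $q=\operatorname{dist}(\cdot,V)$. This is a seminorm bounded by $\|\ \|$. Put $Q_l=q(l^{-1/2}\sum_{i\le l}\xi_i)$. By (2.1) and (2.5), the $Q_l$ have uniformly sub-Gaussian tails. Hence $Ee^{tQ_l}\to Ee^{tq(B)}$ for every $t>0$.

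Let $U_{n,l}$ be the U-statistic of order $l$ with kernel $Q_l$. The mean of the $\xi_i$ over an $r$-subset is the average of their means over its $l$-subsets. Convexity of $q$ therefore gives
$$E_*q\{r^{1/2}(F_{ns_1}-F)\}=U_{n,r}\le2^{1/2}U_{n,l}\qquad\text{for }l\le r<2l.$$
Let $l=2^j\le2^k$ and $b=2^{k-j}$. The sequence $U_{n,l}$, $n\ge2^k$, is a reverse martingale. Its first term is an average of means of $b$ independent copies of $Q_l$ (Hoeffding, 1963). Doob's and Jensen's inequalities give
$$P\Big(\sup_{n\ge2^k}U_{n,l}>\delta\Big)\le\big(e^{-t\delta}Ee^{tQ_l}\big)^b.$$
Suppose that $t,\delta,V$ satisfy
$$e^{-t\delta}Ee^{tq(B)}<e^{-2C}, \tag{2.11}$$
with $C$ as in (2.10). Then the preceding bound is at most $e^{-2Cb}$ for large $l$.

For $2^k\le n<2^{k+1}$, take $l$ to be the largest power of $2$ not exceeding $r_n$. Then $b\ge\nu_k/2$, and $l\to\infty$ with $n$. Summing over the possible values of $b$ gives, for large $k$,
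$$P\big(U_{n,r_n}>2^{1/2}\delta\text{ for some }2^k\le n<2^{k+1}\big)\le e^{-C\nu_k}/(1-e^{-2C}).$$
Thus $\limsup U_{n,r_n}\le2^{1/2}\delta$ a.s.

Condition (2.11) holds with $V=\{0\}$, $t=1$ and $\delta$ large. For any prescribed $\delta>0$, it also holds if we choose first $t$ and then $V$ large enough, since $Ee^{tq(B)}$ can be made arbitrarily close to $1$. Consequently, for almost every data sequence, $E_*W_1$ is bounded and, by Lemma 1(ii), $Z_1\to0$ in $P_*$-probability. Fix such a sequence for which also $S_n^2\to\sigma^2$.

By (2.5) for subsets, $P_*(W_1\ge E_*W_1+x)\le e^{-x^2/2}$. With $L$ and $\tau$ from Lemma 1(i), it follows that for large $n$
$$P_*\Big(\max_{v\le m}\|F_{ns_v}-F\|>\tau\Big)\le me^{-\tau^2r/8}.$$
This is summable, so eventually $Z_v^2=\min(Z_v^2,L^2W_v^2)$ for all $v\le m$. These minima are i.i.d. under $P_*$, have uniformly exponential tails, and have mean tending to zero. By Bernstein's inequality, their average exceeds $\varepsilon$ with probability at most $e^{-c(\varepsilon)m}$ for large $n$, where $c(\varepsilon)>0$. Now (2.6) and (2.9) give $J_n(R)\to0$ a.s.

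Since $\phi$ and $n/d$ are bounded, (2.5) shows that the $w_v$ are uniformly sub-Gaussian under $P_*$. Bernstein's inequality and (2.9) likewise give $m^{-1}\sum w_v\to0$ and $m^{-1}\sum w_v^2\to\sigma^2$ a.s. Hence $J_n(\mu)\to\sigma^2$ a.s., and (i) follows.

(ii) By Theorem 2 we may assume (2.3). We use the indicator $\phi$ and the reduction (2.7). There are three cases.

(a) *$\sum e^{-\varepsilon m_n}=\infty$ for some $\varepsilon>0$.* By the central limit theorem for the hypergeometric distribution, for almost every data sequence the conditional law of $w_1$ tends to that of a standard normal variable $\zeta$. Choose $A$ with $P(|\zeta|\le A)>e^{-\varepsilon}$, and let $\alpha=E(\zeta^2\mid|\zeta|\le A)<1$.

For large $n$, all the $|w_v|$ are at most $A$ with $P_*$-probability at least $e^{-\varepsilon m}$. Given this event, the mean of $m^{-1}\sum w_v^2$ tends to $\alpha$. By Markov's inequality, $J_n(\mu)\le(1+\alpha)/2$ then has conditional probability bounded away from zero. The second Borel–Cantelli lemma shows that $J_n(\mu)\le(1+\alpha)/2$ infinitely often.

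(b) *$\sum m_ne^{-\varepsilon r_n}=\infty$ for some $\varepsilon\in(0,1)$.* Take $R$ from Lemma 5. Consider the event that $R(F_{ns_1})=0$ and $R(F_{ns_v})\ge e^r$ for some $v\ge2$. For large $n$ its $P_*$-probability is at least $c\min(1,me^{-\varepsilon r})$, so it occurs infinitely often. On this event $J_n(R)\ge e^{2r}/m^2$, which tends to infinity by (2.3).

(c) *$\sum e^{-C\nu_k}=\infty$ for every $C$.* We first show that
$$\limsup r^{1/2}|\bar z|=\infty\quad\text{a.s.} \tag{2.12}$$
Stirling's formula for binomial probabilities gives $c_1,c_2>0$ such that, for either sign and large $l$,
$$P\Big(\pm\sum_{i\le l}z_i\ge xl^{1/2}\Big)\ge c_1e^{-c_2x^2},\qquad0\le x\le c_1l^{1/2}.$$
Let $n_k$ attain the minimum defining $\nu_k$, and fix $A>0$. There are at least $n_k/2$ indices in $(n_{k-2},n_k]$, and $\nu_k/n_k=1/r_{n_k}\to0$. Apply the bound to the sum over these indices, with the sign of $\sum_{i\le n_{k-2}}z_i$. For large $k$ this gives
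$$P\Big(\Big|\sum_{i\le n_k}z_i\Big|\ge A(n_k\nu_k)^{1/2}\ \Big|\ X_1,\ldots,X_{n_{k-2}}\Big)\ge c_1e^{-2c_2A^2\nu_k}.$$
The event on the left is $r^{1/2}|\bar z|\ge A$ at $n=n_k$. The lower bounds have a divergent sum over the even $k$ or over the odd $k$. Lévy's conditional Borel–Cantelli lemma proves (2.12).

By (2.12) we can choose consecutive finite blocks of integers such that $r^{1/2}|\bar z|\ge j$ somewhere in the $j$th block with probability at least $1-2^{-j}$. Put $b_n=j$ on that block. Then $b_n\to\infty$, and almost surely $r^{1/2}|\bar z|\ge b_n$ for infinitely many $n$.

Apply Lemma 4 with these $b_n$, fix the data, and let $n$ run through those values. Eventually $|\bar z|\ge2/n$, and $A_n\ge b_n/(4\kappa_n)\to\infty$ because $\omega_n\le r^{-1/2}$. Under $P_*$ the $w_v$ are i.i.d. and uniformly sub-Gaussian, with mean zero and variance tending to $1$. The right side of (2.8) therefore tends to $1/4$ in $P_*$-probability. Hence $J_n(R_1)$ and $J_n(R_2)$ cannot both tend to zero almost surely. □

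Tukey's estimator is the case $d=1$, $m=n$, with sampling without replacement. Shao (1988) argued heuristically that Fréchet differentiability at $F$ does not ensure its consistency. Case (b) in the proof of Theorem 2 proves this. It also shows that no sequence $d=o(n)$ removes the difficulty, even among functionals $g(G\phi)$ with $\phi$ bounded and $g$ increasing and bi-Lipschitz.

## 3. Applications to M-estimators

Let $\rho(x,\beta)$ be measurable in $x$ and convex in $\beta\in\mathbf R^k$. For an empirical distribution $G$, let $\beta(G)$ be a measurably chosen minimizer of $G\rho(\cdot,\beta)$, with a fixed value if there is no minimizer. Let $\beta(F)=\beta_0$, and let $\psi(x)$ be a measurable subgradient of $\rho(x,\cdot)$ at $\beta_0$.

Assume that $\rho(x,\cdot)$ has Lipschitz constant $\Lambda(x)$ on the ball $|\beta-\beta_0|\le\eta$, and that
$$F\Lambda^2<\infty,\qquad\Phi(y)=F[\rho(\cdot,\beta_0+y)-\rho(\cdot,\beta_0)]=\tfrac12y'\Gamma y+o(|y|^2), \tag{3.1}$$
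with $\Gamma$ positive definite. These are the standard conditions for asymptotic normality (Haberman, 1989; Niemiro, 1992), and the convexity argument at the end of the next proof comes from that literature.

**Proposition 2.** Assume (3.1), and let $T(G)=g(\beta(G))$ with $g$ measurable and differentiable at $\beta_0$. Put $\phi=-\nabla g(\beta_0)'\Gamma^{-1}\psi$ and $\sigma^2=F\phi^2$.

(i) If (2.3) holds and $\limsup d/n<1$, then $ns_d^2(m)\to_p\sigma^2$.

(ii) If $\Lambda$ is bounded, then (2.3) alone suffices. Under (2.9), (2.10) and the sampling scheme of Theorem 4, the convergence is then almost sure.

**Proof.** We show that $T$ is Hadamard differentiable for a Donsker class with envelope $2\Lambda$. Let $f_0=0$ and
$$f_y(x)=\{\rho(x,\beta_0+y)-\rho(x,\beta_0)-y'\psi(x)\}/|y|,\qquad0<|y|\le\eta.$$
Then $|\psi|\le\Lambda$ and $0\le f_y\le2\Lambda$. Let $\mathcal H$ consist of the coordinates of $\psi$ and the $f_y$ with rational $y$.

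For unit vectors $e$, the function $f_{ae}$ is nondecreasing in $a$ and $2\Lambda$-Lipschitz in $e$. Monotonicity gives
$$G(f_{ae}-f_{a'e})^2\le|Gf_{ae}^2-Gf_{a'e}^2|$$
for every finitely supported $G$. So each ray is covered by $O(\varepsilon^{-2})$ balls of radius $\varepsilon(G\Lambda^2)^{1/2}$ in $L^2(G)$. A net on the unit sphere then covers $\mathcal H$ by $O(\varepsilon^{-k-1})$ such balls, uniformly in $G$. Polynomial uniform covering numbers and a square integrable envelope make a countable class Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.2).

Since $\Phi(y)\ge y'F\psi$ for all small $y$, (3.1) gives $F\psi=0$. Hence $Ff_y=\Phi(y)/|y|\to0$ as $y\to0$, and $Ff_y^2\to0$ by domination. The paths of $B$ are continuous in the $L^2(F)$ semimetric. Consequently every $u\in D$ satisfies $u(f_y)\to0$ as $y\to0$ through rational points.

Let $u_j=(G_j-F)/t_j\to u\in D$. We may assume that the $G_j$ are empirical, since $R(F)=0$. The map $y\mapsto u_j(f_y)$ is continuous for $y\ne0$. Therefore, for fixed $y\neq0$ and large $j$,
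$$|u_j(f_{t_jy})|\le\|u_j-u\|+\sup\{|u(f_{\tilde y})|:\tilde y\text{ rational},\ |\tilde y|\le2t_j|y|\}\to0.$$
It follows that
$$t_j^{-2}G_j[\rho(\cdot,\beta_0+t_jy)-\rho(\cdot,\beta_0)]=t_j^{-2}\Phi(t_jy)+y'u_j(\psi)+|y|\,u_j(f_{t_jy})\to\tfrac12y'\Gamma y+y'u(\psi).$$
The functions on the left are convex in $y$, so the convergence is locally uniform. Their minimizers exist for large $j$ and converge to the minimizer of the limit. Thus
$$\{\beta(G_j)-\beta_0\}/t_j\to-\Gamma^{-1}u(\psi).$$
Differentiability of $g$ gives (2.2), and Theorems 1 and 4 apply. □

For a scalar parameter and a monotone score, Proposition 2(i) of Shao (1988) requires a continuous score with a moment of order $a>2$ and $m\sim n^\delta$ with $\delta<a/2$. It is used there together with conditions on the total variation of the score. When $d$ is a fixed fraction of $n$, the result above needs only a second moment and allows every $m\to\infty$ with $\log m=o(n)$. It also admits vector parameters and discontinuous scores. Whenever the expansion in (3.1) holds, it covers regression quantiles with square integrable regressors and the spatial median, with no moment condition on the responses or on the observations, respectively.

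## References

Arcones, M. A. and Giné, E. (1989). The bootstrap of the mean with arbitrary bootstrap sample size. *Ann. Inst. H. Poincaré Probab. Statist.* **25**, 457-481.

Cheng, G. (2015). Moment consistency of the exchangeably weighted bootstrap for semiparametric M-estimation. *Scand. J. Statist.* **42**, 665-684.

Dümbgen, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* **95**, 125-140.

Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* **86**, 377-412.

Ghosh, M., Parr, W. C., Singh, K. and Babu, G. J. (1984). A note on bootstrapping the sample median. *Ann. Statist.* **12**, 1130-1135.

Haberman, S. J. (1989). Concavity and estimation. *Ann. Statist.* **17**, 1631-1661.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13-30.

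Kato, K. (2011). A note on moment convergence of bootstrap M-estimators. *Statist. Decisions* **28**, 51-61.

Li, Y., Ertefaie, A. and van der Laan, M. (2026). The V-fold jackknife for semiparametric inference: variance estimation, confidence intervals, and simultaneous confidence bands. arXiv:2607.22493.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148-188. Cambridge University Press.

Niemiro, W. (1992). Asymptotics for M-estimators defined by convex minimization. *Ann. Statist.* **20**, 1514-1533.

Parr, W. C. (1985). Jackknifing differentiable statistical functionals. *J. R. Statist. Soc. B* **47**, 56-66.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22**, 2031-2050.

Præstgaard, J. and Wellner, J. A. (1993). Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.* **21**, 2053-2086.

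Shao, J. (1988). Consistency of jackknife variance estimators. Technical Report #88-58, Department of Statistics, Purdue University.

Shao, J. (1993). Differentiability of statistical functionals and consistency of the jackknife. *Ann. Statist.* **21**, 61-75.

Shao, J. and Tu, D. (1995). *The Jackknife and Bootstrap*. Springer, New York.

Shao, J. and Wu, C. F. J. (1989). A general theory for jackknife variance estimation. *Ann. Statist.* **17**, 1176-1197.

Tukey, J. (1958). Bias and confidence in not quite large samples. *Ann. Math. Statist.* **29**, 614.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Zajíček, L. (2015). Hadamard differentiability via Gâteaux differentiability. *Proc. Amer. Math. Soc.* **143**, 279-288.
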